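# When Features and Observations Are Both Sampled, Memory Is the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly stochastic learning algorithms read, in each iteration, a random subset of the features of a random subset of the observations. We determine how well any algorithm can train a linear classifier in this way if it keeps $S$ bits between iterations and runs for $T$ iterations. On $N$ separable observations with inverse polylogarithmic margin, the optimal training error is $\tilde\Theta(1/(ST))$ until $ST$ approaches $N$. This holds even if every iteration reads 99% of the features of 99% of the observations, whereas polylogarithmically many iterations reach zero error when all features are read. For non-separable data in polylogarithmic dimension, with a small fraction of the features read, the optimal excess hinge loss is $\tilde\Theta(1/\sqrt{ST})$. In both cases the effective sample size is $ST$, although about $NT$ observations are processed. We also give a problem on which either kind of sampling alone has polylogarithmic cost, while the two together require $ST=\tilde\Omega(N)$. The lower bounds are unconditional.

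**Keywords.** optimization, machine learning, feature sampling, memory, lower bounds

## 1 Introduction

A training set can be too long and too wide for one machine. It is then split by observations and by features, and an exact gradient needs every part of it. A natural saving is to sample in both directions. Sampling observations adds noise to the gradient. Sampling features also adds bias, since the loss is evaluated at an incomplete inner product.

Fang and Klabjan (2018) build their algorithm SODDA on this idea. With a diminishing learning rate, their analysis requires the number of omitted features to shrink like the square of that rate, so eventually none is omitted. Their experiments train support vector machines with a fixed 85% of the features and 85% of the observations. They find that the feature fraction has a marked effect on accuracy. This leaves open whether the loss of accuracy is a defect of one algorithm or a cost of the sampling itself.

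Missing information does not explain it. The data set is fixed, and every entry has been read after $O(\log N)$ iterations. An algorithm that could store everything would solve the problem exactly. The question is what can be done with less memory than that.

In this paper, we show that the cost is inherent and we determine it up to logarithmic factors. An optimal strategy follows as many observations as fit in memory and ignores the rest of each batch. No debiasing or variance reduction scheme does substantially better. Our contributions are as follows.

- For any fixed sampling fractions below one, we prove that every algorithm has training error $\tilde\Omega(1/(ST))$ on some separable data set with inverse polylogarithmic margin. In particular, finding a separating hyperplane requires $ST=\tilde\Omega(N)$.
- We give an algorithm that attains this rate in any dimension, once the memory holds logarithmically many bits per feature.
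- For non-separable data and a feature fraction of at most $c/\log^2N$, we prove the stronger bound $\tilde\Omega(1/\sqrt{ST})$ on the excess hinge loss. We match it in polylogarithmic dimension.
- We prove an exponential separation between sampling in one direction and sampling in both.

Section 2 discusses earlier work. Section 3 states the problem and the algorithm. Section 4 presents the theorems and the ideas behind them, and Section 5 summarizes the findings and their limits. All proofs are in the appendix.

## 2 Related Work

We review the three closest lines of work and then credit the tools that we borrow.

***Sampled observations:*** Arjevani et al. (2020) study finite sums whose components are drawn at random without their indices. In the random-query model of Raz and Zhan (2020), a program with bounded memory receives random indexed input bits. They prove quadratic time-space lower bounds for zero-error computation, and Dinur (2023) does so for bounded-error parity and majority. These results concern exact or nearly exact answers. They do not prevent the error from falling with the number of observations read, and on separable data sampling observations is harmless. Memory lower bounds for linear prediction and convex optimization (Dagan et al., 2019; Marsden et al., 2022; Menart et al., 2026) are polynomial in the dimension. Ours are nearly linear in $N$ even in polylogarithmic dimension.

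***Sampled features:*** Cesa-Bianchi et al. (2011) show that a few features per example suffice for least squares. Bullins et al. (2016) prove precision limits for the hinge and absolute losses. Recent papers reduce or remove the bias caused by missing features (Genans and Scornet, 2026; Ray Choudhury et al., 2026; *Learning with Erasures*, 2027). In these models each example is seen once, so hidden entries stay hidden. Their lower bounds do not apply when the same example returns with a new feature set.

***Sampled observations and features:*** RADiSA (Nathan and Klabjan, 2017) and SODDA are algorithms for doubly distributed data, and neither comes with a lower bound. Iterations that see overlapping sets of columns resemble players in the number-on-forehead model. For $k$ players, the best randomized lower bound for set disjointness that we know is $\Omega(\sqrt N/(k2^k))$ (Sherstov, 2014). With more than $\log N$ players there are efficient protocols (Grolmusz, 1994). Our bounds lose neither the square root nor the factor $2^k$, because they exploit the sampling of observations. Theorem 3 is an analogue, for overlapping views, of the two-party Gap-Hamming bound (Chakrabarti and Regev, 2012).

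***Tools:*** Lemma 1 is an information-cost argument in the style of Bar-Yossef et al. (2004). Lemma 2 is a variant of an inequality of Jayram (2009). Braverman and Moitra (2013) obtained an advantage linear in the information, as in our Lemma 3, for two-party disjointness. The polynomial in Appendix D is of the type used by Špalek (2008), and its cube-root scaling is familiar from population recovery (Polyanskiy et al., 2017). Theorem 4(b) adapts Grolmusz's protocol.

## 3 Algorithm

The training set is $\{(x_i,y_i)\}_{i=1}^N$, with row vectors $x_i\in\mathbb Z^d$ and labels $y_i\in\{\pm1\}$. Integer entries stand for fixed-point numbers. We put $\bar x_i=(x_i,1)$ and $r_x=\max_i\|\bar x_i\|$. For $\omega\in\mathbb R^{d+1}$, the hinge loss and the training error are
$$F(\omega)=\frac1N\sum_{i=1}^N(1-y_i\bar x_i\omega)_+,\qquad \operatorname{err}(\omega)=\frac1N\#\{i:y_i\bar x_i\omega\le0\}\le F(\omega).$$
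The data have *margin* $\gamma$ if some $\omega\neq0$ satisfies $y_i\bar x_i\omega\ge\gamma r_x\|\omega\|$ for all $i$. For general data we compare with $F^*_\Lambda=\min\{F(\omega):r_x\|\omega\|\le\Lambda\}$.

Iteration $t$ draws a set $\mathcal B^t$ of $b=\rho d$ features and a set $\mathcal D^t$ of $\theta N$ observations, as in the outer loop of SODDA. The algorithm is shown both sets, the labels $y_i$ for $i\in\mathcal D^t$, and the entries $x_{ij}$ for $i\in\mathcal D^t$ and $j\in\mathcal B^t$.

Our algorithm groups iterations into *sweeps* of length
$$L=\lceil 5\ln N/(\rho\theta)\rceil .$$
A sweep follows a list of $m$ observations. It stores its $L$ feature sets and, for each listed observation, the iterations in which that observation was drawn. These $(d+m)L$ bits tell whether an entry is appearing for the first time in the sweep. Using each entry on its first appearance, the sweep accumulates the exact scores $\bar x_i\omega$. It can also record the listed rows themselves.

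**Algorithm 1** (perceptron with tracked scores)

1. **Input:** list size $m$. **Initialize:** $\omega\gets0$.
2. **For** each of $\lfloor T/(2L)\rfloor$ rounds:
    - Draw $m$ indices independently and uniformly from $\{1,\dots,N\}$.
    - In the first sweep, compute their scores.
    - If a listed $i$ has $y_i\bar x_i\omega\le0$, record $x_i$ in the second sweep and set $\omega\gets\omega+y_i\bar x_i^{T}$.
3. **Return** the iterate that went through the most rounds without an update.

For non-separable data we use a *buffered variant*. Each sweep records as many uniformly drawn rows as fit in memory and passes them to projected stochastic subgradient descent.

## 4 Analysis

Throughout, $K$ and $c$ denote large and small positive absolute constants whose values may change. The symbols $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log N$.

**Assumption 1:**
- The sets $\mathcal B^t$ and $\mathcal D^t$ are nonempty and uniform among sets of their sizes. They are independent of each other, of the data, and of the algorithm's random bits.

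**Assumption 2:**
- After each of its $T$ iterations, the algorithm keeps a state of $S$ bits. Its output $\hat\omega$ is determined by the last state and its random bits. Computation within an iteration is unrestricted, and the problem parameters are known.

**Assumption 3:**
- The number $N$ exceeds an absolute constant, and $S\ge\log_2(N+1)$. Each of $d$, $S$, $T$, $|x_{ij}|$ and $1/\gamma$ is at most $N$.

The lower bounds also hold if all earlier states remain readable. Thus $S$ may be the number of bits sent per iteration to a driver with unlimited storage. SODDA with inner batch size $B$ reads $Bd$ further entries per outer iteration, and one sweep can fetch them. In $O(\log N)$-bit arithmetic it therefore fits the model with $S=O((B+L)d\log N)$ and $L+1$ iterations per outer iteration.

For $\theta<1$ we write
$$M=\frac{2ST}{1-\theta}.$$

**Theorem 1.** *Let Assumptions 1–3 hold with $\rho,\theta<1$. There is an integer $k\le K\ln^3N/(1-\rho)$, depending only on $N$ and $\rho$, with the following property. If $d\ge k$ and $M\le cN/k^{7/2}$, then for every algorithm there is a data set with entries in $\{-1,0,1\}$ and margin $1/(k+1)$ on which*
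$$\Pr\left[\operatorname{err}(\hat\omega)\ge\frac{c}{k^{5/2}M}\right]\ge0.4 .$$

*Proof.* See Appendix D.

The proof starts from a simple fact. A state of $S$ bits says little about whether a typical observation was sampled, so it says little about the value of that observation. The information per observation is about $M/N$. This would normally allow an advantage of $\sqrt{M/N}$ per observation, which is too much to give a bound independent of $N$. We show that the advantage is only about $M/N$ for any property that is invisible from a single feature set. We then hide the location of the separating hyperplane in such a property.

Algorithm 1 attains the same rate, with no factor of $d$ in the error.

**Theorem 2.** *Let Assumptions 1–3 hold and let the data have margin $\gamma$. If $S\ge KdL$ and $T\ge KL/\gamma^2$, then Algorithm 1 with $m=\lfloor cS/L\rfloor$ uses at most $S$ bits and satisfies, with probability at least $0.8$,*
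$$\operatorname{err}(\hat\omega)\le\frac{KL^2\ln(2/\gamma)}{\gamma^2\,ST}.$$
*If $\rho=1$, then $Kd\ln N$ bits and $K/(\theta\gamma^2)$ iterations suffice for zero error with probability at least $0.8$.*

*Proof.* See Appendix E.

**Corollary 1.** *Fix $\rho,\theta\in(0,1)$ and take $k$ from Theorem 1. Let $d\ge k$, $S\ge KdL$, $T\ge KLk^2$ and $M\le cN/k^{7/2}$. The least training error that can be guaranteed with probability $2/3$ on data of margin $1/(k+1)$ is $\tilde\Theta(1/(ST))$.*

For example, let $d$ and $S$ be suitable powers of $\log N$. Omitting 1% of the features then raises the number of iterations needed to separate the data from polylogarithmic to $\tilde\Omega(N)$.

### 4.1 Analyses without Separability

With $n$ complete examples, the classical rates are $1/n$ for separable data and $1/\sqrt n$ in general. Corollary 1 is the first rate with $n=ST$. The next theorem gives the second.

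**Theorem 3.** *Let Assumptions 1–3 hold.*

*(a) There is an integer $k\le K\ln^3N$, depending only on $N$, with the following property. Let $\theta<1$, $\rho\le c/\ln^2N$, $d>k$, $M\le cN/k^2$ and $\Lambda=2(k+2)$. For every algorithm there is a data set with entries in $\{-1,0,1\}$ on which*
$$\Pr\left[F(\hat\omega)-F^*_\Lambda\ge\frac{c}{k^{3/2}\sqrt M}\right]\ge0.4 .$$

*(b) For all $\rho$, $\theta$ and $\Lambda$, if $S\ge KdL$ and $T\ge L$, the buffered variant satisfies $F(\hat\omega)-F^*_\Lambda\le K\Lambda L\sqrt{d/(ST)}$ with probability at least $0.8$.*

*Proof.* See Appendix F for (a) and Appendix E for (b).

For fixed $\theta$ and polylogarithmic $d$, the two parts match up to logarithmic factors. Part (a) needs more than a bound for each observation, since adding those bounds gives $M$ where we need $\sqrt M$. We show that the contributions of different observations are almost orthogonal. The tools are complex interpolation and the Fourier concentration of narrow CNF formulas.

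### 4.2 Sampling in One Direction

Our lower bounds use both kinds of sampling. The last theorem shows that the combination can be exponentially harder than either one.

**Theorem 4.** *Let Assumptions 1–3 hold with $N$ even and $d=\lceil6\ln N\rceil$. Consider the task of reaching zero error, with probability at least $2/3$, on every data set with entries in $\{-1,0,1\}$ and margin $1/(4\sqrt d)$.*

*(a) If $b=d$ and $\theta=1/2$, then $ST=(\ln N)^{O(1)}$ suffices.*

*(b) If $b=d-1$ and $\theta=1$, then $ST=(\ln N)^{O(1)}$ suffices.*

*(c) If $b=d-1$ and $\theta=1/2$, then $ST\ge cN/\ln N$ is necessary.*

*Proof.* See Appendix G.

## 5 Key Findings

A fixed feature fraction does not force an error floor, since Algorithm 1 eventually separates the data. In the worst case, however, it removes the benefit of a large batch. An iteration that reads most of the matrix is worth only about $S$ observations.

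The results have three limits. First, the logarithmic factors are large, so the theorems are asymptotic and make no numerical prediction about the experiments of Fang and Klabjan. Second, for non-separable data and a constant feature fraction, the rate is only known to lie between $1/(ST)$ and $1/\sqrt{ST}$ in polylogarithmic dimension. Third, the lower bounds require fresh random sets of observations. They do not cover an algorithm that controls or can regenerate those sets.

## 6 Appendix

### A Problem Set-up

For the lower bounds we condition on the algorithm's random bits and on $\mathcal B^1,\dots,\mathcal B^T$. We let the state $\pi_t\in\{0,1\}^S$ depend on all earlier states. The output may depend on the whole transcript $\pi=(\pi_1,\dots,\pi_T)$.

We use the two-point method in the following form. Take two distributions on data sets, indexed by a sign, and suppose that every output is declared wrong for at least one sign. Suppose also that, with probability at least $0.99$ over the feature sets, the two transcript laws are within $0.01$ in total variation. Then for some sign the output is wrong with probability at least $0.99^2/2\ge0.49$. A failure probability under a distribution on data sets is attained or exceeded by some data set in its support.

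### B Notation

Write $a_i=(x_i,y_i)$ for row $i$, $a$ for the data set, and $a_{-i}$ for the other rows. The *view* $v_t(a_i)$ consists of the label and the features in $\mathcal B^t$.

Put $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. Recall that $H$ is a metric and that $H^2$ is jointly convex. Moreover, $H^2\le2$, and $H^2$ is at most the Kullback–Leibler divergence in either order.

Given $a$ and $\pi_{<t}$, let $p_t$ be the law of $\pi_t$. Let $q_{ti}$ be its law conditioned on $i\notin\mathcal D^t$. Both are defined for every $a$ and $\pi_{<t}$, and both depend on each row only through its view. The law $q_{ti}$ does not depend on row $i$ at all. Define
$$\kappa_{ti}=H^2(p_t,q_{ti}),\qquad A_i(a,\pi)=\sum_{t=1}^T\kappa_{ti}.$$

When $i$ and $a_{-i}$ are fixed, $P_x=\prod_tp_t$ is the transcript law for $a_i=x$, and $Q=\prod_tq_{ti}$. We then write $A_i(x)$ for $A_i(a,\pi)$ and set
$$G(x)=\mathbb E_Q[\min\{A_i(x),1\}].$$

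### C Information about One Observation

**Lemma 1.** *For every $a$ and $\pi$, we have $\sum_iA_i(a,\pi)\le M$.*

*Proof.* Fix $a$, $t$ and $\pi_{<t}$, and let $Z_i=\mathbf 1\{i\in\mathcal D^t\}$. If $h$ is the binary entropy in nats, then $\binom N{\theta N}\ge e^{Nh(\theta)}/(N+1)$. The sum of the entropies of the $Z_i$ therefore exceeds their joint entropy by at most $\ln(N+1)$. Subadditivity of conditional entropy gives
$$\sum_iI(Z_i;\pi_t)\le I(Z;\pi_t)+\ln(N+1)\le2S .$$
Also $I(Z_i;\pi_t)\ge(1-\theta)\,\mathrm{KL}(q_{ti}\|p_t)\ge(1-\theta)\kappa_{ti}$. Summing over $t$ proves the lemma. ∎

**Lemma 2.** *Let $P$ and $Q$ be transcript laws with kernels $p_t$ and $q_t$. Put $\kappa_t=H^2(p_t,q_t)$ and $\bar A=\min\{\sum_t\kappa_t,1\}$. Then*
$$H^2(P,Q)\le17\,\mathbb E_P\bar A,\qquad \mathbb E_Q\bar A\le36\,\mathbb E_P\bar A .$$

*Proof.* Work under $P$. Let $u_t=\sqrt{q_t(\pi_t)/p_t(\pi_t)}$ and $W_t=u_1\cdots u_t$, so that $H^2(P,Q)=2\mathbb E(1-W_T)$. Given the past, $1-u_t$ has mean $\kappa_t/2$ and second moment at most $\kappa_t$.

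The function $\phi(W)=2(1-W)/(1+W)$ takes values in $[-2,2]$, vanishes at $1$, and is at least $1-W$. It satisfies
$$\phi(Wu)-\phi(W)=\frac{4W(1-u)}{(1+W)^2}+\frac{4W^2(1-u)^2}{(1+W)^2(1+Wu)} .$$
Hence the increment of $\phi(W_t)$ has conditional mean at most $4.5\kappa_t$.

Let $\tau$ be the last $t\in\{0,\dots,T\}$ with $\kappa_1+\dots+\kappa_t\le1$. This is a stopping time, because $\kappa_{t+1}$ is determined by $\pi_{\le t}$. Therefore
$$\mathbb E\phi(W_T)\le\mathbb E\phi(W_\tau)+4P(\tau<T)\le8.5\,\mathbb E\bar A,$$
which proves the first claim. The second follows from the first and the pointwise bound $Q\le2P+2(\sqrt Q-\sqrt P)^2$. ∎

Applying Lemma 2 in both orders gives, for every row value $x$,
$$H^2(P_x,Q)\le17\,G(x),\qquad G(x)\le36\,\mathbb E_{P_x}A_i(x).\tag{1}$$

**Lemma 3.** *Fix $i$ and $a_{-i}$. Let $X$ be uniform on a finite set $\Omega$ of rows, and let $\pi\sim P_X$. Suppose that $f:\Omega\to[-1,1]$ has mean zero and that $\mathbb E\big|\mathbb E[f(X)\mid v_t(X)]\big|\le\delta$ for all $t$, where $\delta>0$. Then*
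$$\mathbb E\big|\mathbb E[f(X)\mid\pi]\big|\le\delta+51\,I(X;\pi).$$

*Proof.* Let $\lambda_t$ be the posterior of $X$ given $\pi_{\le t}$. Put
$$m_t=\lambda_t(f),\qquad h_t=H(\lambda_t,\lambda_0),\qquad e_t=H(\lambda_t,\lambda_{t-1}).$$
Since $H^2\le\mathrm{KL}$, both $\mathbb Eh_T^2$ and $\mathbb E\sum_te_t^2$ are at most $I(X;\pi)$, the latter by the chain rule. The process $m_t$ is a martingale, and $h_t^2$ is a submartingale by convexity.

For laws $\lambda,\lambda'$ we have $\lambda'-\lambda=2\sqrt\lambda(\sqrt{\lambda'}-\sqrt\lambda)+(\sqrt{\lambda'}-\sqrt\lambda)^2$. Thus, for $|g|\le1$,
$$|\lambda'(g)-\lambda(g)|\le2\sqrt{\lambda(g^2)}\,H(\lambda,\lambda')+H^2(\lambda,\lambda').\tag{2}$$

Fix $t$. Let $g$ be the conditional mean of $f$ given $v_t$ under $\lambda_{t-1}$, with value zero on views of probability zero. Put $\sigma^2=\lambda_{t-1}(g^2)=\lambda_{t-1}(fg)$ and $r^2=h_{t-1}^2+\delta$. By hypothesis, $|\lambda_0(fg)|\le\delta$. Applying (2) to $fg$ gives
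$$\sigma^2\le\delta+2\sigma h_{t-1}+h_{t-1}^2,$$
so $\sigma\le3r$.

State $\pi_t$ depends on $X$ only through $v_t(X)$, so it leaves the conditional law given that view unchanged. Hence $m_t-m_{t-1}=\lambda_t(g)-\lambda_{t-1}(g)$, and (2) yields
$$|m_t-m_{t-1}|\le6re_t+e_t^2 .$$
The triangle inequality gives $|h_t^2-h_{t-1}^2|\le2re_t+e_t^2$.

Consider the vector $Y_t=(m_t,h_t^2+\delta)$ and its increment $\Delta=Y_t-Y_{t-1}$. We have $\|\Delta\|\le8re_t+2e_t^2$ and $\|Y_{t-1}\|\ge r^2$. The Euclidean norm satisfies
$$\|Y_t\|\le\|Y_{t-1}\|+\frac{\langle Y_{t-1},\Delta\rangle}{\|Y_{t-1}\|}+\min\left\{2\|\Delta\|,\frac{\|\Delta\|^2}{2\|Y_{t-1}\|}\right\}.$$
The minimum is at most $50e_t^2$ if $e_t\le r$, and at most $20e_t^2$ otherwise. By the martingale and submartingale properties, the middle term has conditional mean at most that of $h_t^2-h_{t-1}^2$. Summing over $t$ gives
$$\mathbb E|m_T|\le\delta+\mathbb Eh_T^2+50\,\mathbb E\sum_te_t^2\le\delta+51\,I(X;\pi).\qquad∎$$

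**Proposition 1.** *Under the hypotheses of Lemma 3,*
$$\Big\|\frac1{|\Omega|}\sum_{x\in\Omega}f(x)P_x\Big\|_1\le\delta+\frac{K\ln(e|\Omega|)}{|\Omega|}\sum_{x\in\Omega}G(x).$$

*Proof.* The left side equals $\mathbb E|\mathbb E[f(X)\mid\pi]|$. Let $\bar P=\mathbb E_XP_X$, so that $P_x\le|\Omega|\bar P$. For $V\ge1$ and $0\le u\le V$ we have $u\ln u-u+1\le K\ln(eV)(\sqrt u-1)^2$. Consequently
$$I(X;\pi)=\mathbb E_X\mathrm{KL}(P_X\|\bar P)\le K\ln(e|\Omega|)\,\mathbb E_XH^2(P_X,\bar P).$$
By convexity and the triangle inequality, $\mathbb E_XH^2(P_X,\bar P)\le4\,\mathbb E_XH^2(P_X,Q)$. Now apply (1) and Lemma 3. ∎

### D Lower Bound for Separable Data

Put $R=\lceil2\ln N\rceil$, $\ell_0=500R^3$ and $\delta=3Re^{-R}$. Define $\alpha_n$ for $n\in\mathbb Z$ by
$$\alpha(z)=\sum_n\alpha_nz^n=\binom{2R}{R}^{-1}\sum_{j=-R}^R(-1)^j\binom{2R}{R+j}z^{j^2}.$$
Then $\alpha_0=1$, $|\alpha_n|\le2$ and $\sum_n|\alpha_n|\le3R$. Also $\alpha_n=0$ unless $0\le n\le R^2$.

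**Claim 1.** *For all $\ell\ge\ell_0$ and $n\in\mathbb Z$, we have $\big|2^{-\ell}\sum_{j=0}^\ell\binom\ell j\alpha_{n+j}\big|\le\delta$.*

*Proof.* The sum is a Laurent coefficient of $\alpha(z)((1+z^{-1})/2)^\ell$. It therefore suffices to show that $|\alpha(e^{\mathrm i\varphi})|\,|\cos(\varphi/2)|^\ell\le\delta$ for $|\varphi|\le\pi$.

A finite difference of order $2R$ annihilates polynomials of lower degree, so $\sum_n\alpha_nn^p=0$ for $0\le p<R$. If $|\varphi|\le1/(e^2R)$, Taylor's theorem gives
$$|\alpha(e^{\mathrm i\varphi})|\le3R\,\frac{(|\varphi|R^2)^R}{R!}\le3R\,(e|\varphi|R)^R\le\delta .$$
Otherwise $|\cos(\varphi/2)|^\ell\le e^{-\ell\varphi^2/8}\le e^{-R}$, because $8e^4<500$, while $|\alpha(e^{\mathrm i\varphi})|\le3R$. ∎

#### Proof of Theorem 1

Let $k$ be the least even integer that is at least $2\ell_0/(1-\rho)$. All features beyond the first $k$ are zero. By the Chernoff bound for sampling without replacement, every $\mathcal B^t$ omits at least $\ell_0$ of the first $k$ features, except with probability $Te^{-\ell_0/4}\le0.01$. Fix feature sets with this property.

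*The distributions.* For $u\in\{\pm1\}^k$ and $y\in\{\pm1\}$, let $n(u,y)=\frac y2\sum_ju_j$. Call the row $(u,y)$ *ordinary* if $n>0$ and *boundary* if $n=0$. Let $\Omega$ consist of both kinds, so that $2^k\le|\Omega|\le2^{k+1}$. For $0<\epsilon\le1/4$ and $s\in[-1,1]$, define on $\Omega$
$$f(u,y)=\frac{y\,\alpha_n}{2},\qquad \nu_s(u,y)=\frac1Z\Big(\mathbf 1\{n>0\}+\frac{\epsilon(1+sy)\alpha_n}2\Big),$$
where $Z$ normalizes $\nu_s$.

The symmetry $(u,y)\mapsto(-u,-y)$ shows that $f$ has mean zero. Hence $Z$ does not depend on $s$, and $\partial_s\nu_s=\epsilon f/Z$. The bracket lies in $[1/2,3/2]$ on ordinary rows and in $[0,1/4]$ on boundary rows. At least a third of $\Omega$ is ordinary, so
$$\frac{|\Omega|}6\le Z\le\frac{3|\Omega|}2,\qquad \nu_s\ge\frac1{3|\Omega|}\ \text{ on ordinary rows}.\tag{3}$$

For $s=\pm1$, all boundary rows in the support have label $s$. Their total mass is $\epsilon'=\epsilon\binom k{k/2}/Z\ge\epsilon/(3\sqrt{2k})$. The score $\sum_ju_j+s$ separates the support with margin $1/(k+1)$.

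Draw the rows independently from $\nu_s$, and let $\mathbb P_s$ be the transcript law. The product rule and (3) give
$$\|\partial_s\mathbb P_s\|_1\le6\epsilon\sum_{i=1}^N\mathbb E_{a_{-i}}\Big\|\frac1{|\Omega|}\sum_{x\in\Omega}f(x)P_x\Big\|_1 .\tag{4}$$

*One view hides $f$.* Consider a view that omits $\ell\ge\ell_0$ of the $k$ features. Since $\alpha_n=0$ for $n<0$, the sum of $f$ over its completions in $\Omega$ equals the sum over all $2^\ell$ completions. By Claim 1, this sum is at most $2^\ell\delta/2$ in absolute value. There are at most $2^{k-\ell+1}$ views, so the hypothesis of Lemma 3 holds.

*Boundary rows.* These rows are too rare for Lemma 1 to control them directly. The *neighbors* of a boundary row $x=(u,y)$ are the ordinary rows obtained by flipping one coordinate with $u_j=-y$.

Suppose that every $\mathcal B^t$ omits such a coordinate. Then at each time $x$ has the same view as some neighbor. Hence $A_i(x)\le\sum_{x'}A_i(x')$ for every transcript, where $x'$ ranges over the neighbors. It follows that $G(x)\le\sum_{x'}G(x')$.

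The supposition fails for at most $2T2^{k-\ell_0}$ rows, and for these we use $G\le1$. Each ordinary row is a neighbor of at most $k$ boundary rows. With (1) and (3), we obtain
$$\frac1{|\Omega|}\sum_{x\in\Omega}G(x)\le108(k+1)\sum_{x\in\Omega}\nu_s(x)\,\mathbb E_{P_x}A_i(x)+2T2^{-\ell_0}.$$
Insert this bound and Proposition 1 into (4). Lemma 1 then gives
$$\|\partial_s\mathbb P_s\|_1\le K\epsilon\big(N\delta+k^2M+kNT2^{-\ell_0}\big)\le K\epsilon k^2M .$$
With $\epsilon=c/(k^2M)$, the laws $\mathbb P_1$ and $\mathbb P_{-1}$ are within $0.01$ in total variation.

*Training error.* Call $u$ balanced if $\sum_ju_j=0$. Declare $\hat\omega$ wrong for $s=\pm1$ if it misclassifies at least half of the balanced vectors when they carry label $s$. Every output is wrong for some sign. By Appendix A, for some $s$ the output is wrong with probability at least $0.49$.

The condition on $M$ ensures that $N\epsilon'\ge Kk$. Given their number, the boundary rows in the data have independent uniform balanced feature vectors. Affine halfspaces in $\mathbb R^k$ have VC dimension $k+1$. The Chernoff bound and VC uniform convergence therefore imply that, with probability at least $0.95$, both of the following hold:

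- There are at least $N\epsilon'/2$ boundary rows.
- Every halfspace containing at least half of the balanced vectors contains at least a quarter of these rows.

Thus $\operatorname{err}(\hat\omega)\ge\epsilon'/8\ge c/(k^{5/2}M)$ with probability at least $0.44$. ∎

### E Upper Bounds

A given sweep misses a given entry with probability $(1-\rho\theta)^L\le N^{-5}$. Hence every sweep shows every entry, except with probability $N^{-2}$. We analyze the algorithms as if this always happened and add $N^{-2}$ to their failure probabilities.

#### Proof of Theorem 2

Let $\Gamma=\lceil\gamma^{-2}\rceil$. By the perceptron mistake bound there are at most $\Gamma$ updates. All stored numbers are therefore integers of $O(\log N)$ bits. The total memory is $O((d+m)L)$, which is at most $S$.

There are $J=\lfloor T/(2L)\rfloor\ge2\Gamma$ rounds. At least $J/2$ have no update, and there are at most $\Gamma+1$ iterates. So the returned iterate correctly classifies at least the first $n_0=\lceil mJ/(4\Gamma)\rceil$ rows drawn after its creation.

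An iterate whose error exceeds $\ln(10(\Gamma+1))/n_0$ does this with conditional probability at most $1/(10(\Gamma+1))$. A union bound over the iterates proves the first claim.

If $\rho=1$, update on any misclassified row of the current batch. While the error is positive, an update occurs with probability at least $\theta$. The expected number of iterations until zero error is at most $\Gamma/\theta$, and Markov's inequality gives the second claim. ∎

#### Proof of Theorem 3(b)

Each sweep records $\lfloor cS/(d\ln N)\rfloor$ rows. In total we obtain $n$ independent uniform rows, with $cST/(dL^2)\le n\le N^2$. Run projected stochastic subgradient descent from zero on the ball of radius $\Lambda/r_x$, with step $\Lambda/(r_x^2\sqrt n)$. The standard analysis bounds the expected excess loss of the averaged iterate by $\Lambda/\sqrt n$.

Round each coordinate toward zero to a multiple of $N^{-5}\Lambda/r_x$. This keeps the iterates in the ball and needs $O(\log N)$ bits per coordinate. It adds at most $K\Lambda N^{-5}\sqrt{dn}\le\Lambda/\sqrt n$ to the bound. The excess loss is nonnegative, so Markov's inequality finishes the proof. ∎

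### F Lower Bound for Non-separable Data

We use two facts about functions on the uniform cube (O'Donnell, 2014, Theorems 4.22 and 9.22). The first follows from Håstad's switching lemma.

- **(F1)** If a $\{0,1\}$-valued function is a CNF formula of width $w$, then its Fourier part of degree at least $j$ has $L^2$ norm at most $K2^{-cj/w}$.
- **(F2)** A real polynomial $C$ of degree at most $j$ satisfies $\|C\|_{L^2}\le e^j\|C\|_{L^1}$.

Fact (F1) extends to any product $\prod_tg_t$ of $[0,1]$-valued functions that each depend on at most $w$ coordinates. Indeed, the product is the average of $\prod_t\mathbf 1\{g_t\ge U_t\}$ over independent uniform thresholds $U_t\in[0,1]$, and each of these is a CNF of width $w$.

**Proposition 2.** *Let $f$ be the parity function on $\{\pm1\}^n$. Suppose that some rows have label $1$, have their first $n$ features drawn independently across rows with density $1+sf$ relative to the uniform law, and have all other features zero. Let the remaining rows be fixed. Suppose that each $\mathcal B^t$ contains at most $w$ of the first $n$ features, where $w\ge1$ and $n\ge Kw(w+\ln N)\ln N$. Then the transcript law satisfies*
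$$\|\partial_s\mathbb P_s\|_1\le K\sqrt M\qquad\text{for }|s|\le1/2 .$$

*Proof.* Indices $i$ and $j$ range over the random rows. Put
$$\sigma_i=\frac{f(a_i)}{1+sf(a_i)},\qquad\psi_i=e^{-6A_i}.$$
The $\sigma_i$ are independent, centered, and bounded by $2$. For any function $\chi$ of the transcript with $|\chi|\le1$, we have $\partial_s\mathbb E_s\chi=\mathbb E_s[\chi\sum_i\sigma_i]$.

**Claim 2.** *If $\Psi$ is $\chi$, $\sigma_j$ or $\sigma_j\psi_j$, with $j\ne i$, then $|\mathbb E_s[\sigma_i\psi_i\Psi]|\le KN^{-2}$.*

*Proof.* Condition on $a_{-i}$, and let $x$ be uniform on the cube. The conditional expectation equals
$$\sum_\pi\beta_\pi\,\mathbb E_x\big[f(x)W_\pi(x)P_x(\pi)\big],\tag{5}$$
where $|\beta_\pi|\le2$ and $W_\pi$ is $\psi_i$ or $\psi_i\psi_j$. In either case $0\le W_\pi\le\psi_i$. Moreover, $W_\pi$ is a product over $t$ of $[0,1]$-valued functions of $v_t(x)$, so (F1) applies to it.

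For complex $z$, define
$$P_x^z(\pi)=\prod_t\Big(\sqrt{q_{ti}}+z\big(\sqrt{p_t}-\sqrt{q_{ti}}\big)\Big)^2=\sum_{\ell\ge0}z^\ell C_{\ell,\pi}(x).$$
Then $P_x^1=P_x$. Each term of $C_{\ell,\pi}$ involves at most $\ell$ views, so $C_{\ell,\pi}$ has degree at most $w\ell$.

The modulus of the $t$-th factor, summed over $\pi_t$, equals $1+(|z|^2-\operatorname{Re}z)\kappa_{ti}$. This is at most $e^{6\kappa_{ti}}$ when $|z|=2$, and at most $1+4/T$ when $|z|=1/T$. Sum successively over $\pi_T,\dots,\pi_1$, and apply Cauchy's formula on each circle. For every $x$ we obtain
$$\sum_\pi\psi_i\,|C_{\ell,\pi}(x)|\le2^{-\ell},\qquad\sum_\pi|C_{\ell,\pi}(x)|\le e^4T^\ell .\tag{6}$$

Let $r=\lceil2\log_2N\rceil$. By the first bound in (6), the terms with $\ell>r$ contribute at most $2N^{-2}$ to (5).

For $\ell\le r$, the function $fC_{\ell,\pi}$ has Fourier support in degrees at least $n-wr\ge n/2$. Cauchy–Schwarz, (F1) and (F2) give
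$$\big|\mathbb E_x[fW_\pi C_{\ell,\pi}]\big|\le K2^{-cn/w}e^{wr}\,\mathbb E_x|C_{\ell,\pi}| .$$
By the second bound in (6), these terms contribute at most $K(r+1)2^{-cn/w}e^{wr}T^r$. The condition on $n$ makes this at most $N^{-2}$, which proves the claim. ∎

Now put $D=\sum_i\sigma_i(1-\psi_i)$. By Claim 2,
$$|\partial_s\mathbb E_s\chi|\le K/N+\sqrt{\mathbb E_sD^2}.$$
For $i\ne j$, expanding the product and applying Claim 2 three times gives
$$\big|\mathbb E_s[\sigma_i\sigma_j(1-\psi_i)(1-\psi_j)]\big|\le KN^{-2}.$$
The diagonal terms satisfy $\sigma_i^2(1-\psi_i)^2\le24A_i$. Lemma 1 yields $\mathbb E_sD^2\le24M+K$. Taking the supremum over $\chi$ proves the proposition. ∎

#### Proof of Theorem 3(a)

Let $w=\lceil5\ln N\rceil$. Choose an even $k=\Theta(\ln^3N)$ such that $n=k+1$ satisfies the condition of Proposition 2. The bound on $\rho$ ensures that $\rho n\le w/6$. By the Chernoff bound, every $\mathcal B^t$ then contains at most $w$ of the first $n$ features, except with probability $T2^{-w}\le0.01$.

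Put $N'=\lfloor N/(6k+4)\rfloor$. A *triple at $(x,y)$* consists of two rows $(x,y)$ and one row $(x,-y)$. If $z$ is the score of $x$, the total hinge loss of the triple is at least $2+|z-y|$, with equality at $z=y$. The data set consists of:

- $N'$ random rows as in Proposition 2, with features $(u,v)\in\{\pm1\}^k\times\{\pm1\}$;
- $N'$ triples at $(e_j,1)$ for each standard basis vector $e_j$ with $j\le k$;
- $(k+1)N'$ triples at $(0,-1)$;
- copies of $(0,-1)$ in the remaining positions.

Let $z_j$ be the score of $e_j$, let $z_0$ be the score of $0$, and let $\omega_v$ be the weight of feature $v$. A random row has score
$$\sum_ju_jz_j+\Big(1-\sum_ju_j\Big)z_0+v\omega_v .$$
Move every $z_j$ to $1$ and $z_0$ to $-1$. The total loss of the random rows rises by at most $N'\sum_j|z_j-1|+(k+1)N'|z_0+1|$. The total loss of the other rows falls by at least this amount. Hence $F(\omega)\ge\Phi(\omega_v)$, where $\Phi$ is the convex function obtained by fixing the first $k$ weights at $2$ and the intercept at $-1$.

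At these weights, a random row has loss $(2-2\sum_ju_j-v\omega_v)_+$. Since $\sum_ju_j$ is even, for $|\omega_v|\le2$ we have
$$\Phi(\omega_v)=\Phi(0)-\xi\omega_v,\qquad \xi=\frac1N\sum_{\text{random rows}}v\,\mathbf 1\Big\{\sum_ju_j\le0\Big\}.$$
The two parameter vectors with $\omega_v=\pm2$ satisfy $r_x\|\omega\|\le2(k+2)=\Lambda$. Thus $F^*_\Lambda\le\Phi(0)-2|\xi|$. By convexity, any output with $\hat\omega_v\xi\le0$ has $F(\hat\omega)\ge\Phi(0)$, and so has excess loss at least $2|\xi|$.

The mean of $\xi$ is $s\beta N'/N$, where $\beta=\mathbb E\big[\prod_ju_j\cdot\mathbf 1\{\sum_ju_j\le0\}\big]$ for uniform $u$. The alternating binomial sum gives
$$|\beta|=2^{-k-1}\binom k{k/2}\ge\frac1{2\sqrt{2k}} .$$

Take $s=\pm\epsilon$ with $\epsilon=c/\sqrt M$. By Proposition 2, the two transcript laws are within $0.01$ in total variation. By Appendix A, for one of the two signs we have $\hat\omega_vs\beta\le0$ with probability at least $0.49$.

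The variance of $\xi$ is at most $N'/N^2$. Since $M\le cN/k^2$, Chebyshev's inequality gives $|\xi-\mathbb E\xi|\le|\mathbb E\xi|/2$ with probability at least $0.95$. With probability at least $0.44$, the excess loss is therefore at least $\epsilon|\beta|N'/N\ge c/(k^{3/2}\sqrt M)$. ∎

### G Sampling in One Direction

#### Proof of Theorem 4

Part (a) is the last statement of Theorem 2.

For (b), draw a uniform reference vector $\tilde x\in\{-1,0,1\}^d$. Except with probability $N(2/3)^d\le1/N$, every row agrees with $\tilde x$ in some coordinate. Let $R_j$ act on a function by replacing its $j$-th argument with $\tilde x_j$. These operators commute, so for every function $\phi$, the function $\prod_j(I-R_j)\phi$ vanishes at every row. Telescoping gives, at every row,
$$\phi=\sum_{j=1}^dR_j\prod_{l<j}(I-R_l)\phi .$$

The $j$-th term does not depend on feature $j$. Its sum over all rows can therefore be computed in any iteration that omits $j$. For $\{0,1\}$-valued $\phi$, this sum has $O(d+\log N)$ bits. Every feature is omitted within $Kd\ln N$ iterations, except with probability $N^{-2}$.

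The function $\phi$ may also depend on the index and the label. We can thus count exactly the misclassified rows in any interval of indices. Binary search finds one such row, and a sweep records it. The perceptron needs at most $16d$ updates. The number of iterations and the memory are both polylogarithmic, and the total failure probability is below $1/3$.

For (c), draw all rows independently and uniformly from the $2d$ rows $(ye_j,y)$ with $y=\pm1$ and $j\le d$. Condition as in Appendix A. Choose $i$ uniformly, so that $\mathbb EA_i\le M/N$ by Lemma 1.

For $s=\pm1$, replace row $i$ by $(0,s)$. The score $2\sum_jx_j+s$ separates the resulting data with margin $1/\sqrt{8d+2}\ge1/(4\sqrt d)$. Every separator has an intercept of sign $s$.

If iteration $t$ omits feature $j$, then $(0,s)$ and $(se_j,s)$ have the same view. Hence $G(0,s)\le\sum_jG(se_j,s)$. Applying (1) and averaging over $i$ and $a_{-i}$ gives
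$$\mathbb E\,H^2\big(P_{(0,s)},Q\big)\le KdM/N .$$
The law $Q$ does not depend on $s$. If $M\le cN/d$, the two transcript laws are therefore within $0.1$ in total variation. For one of the two signs, the algorithm then succeeds with probability at most $0.55$. Since $M=4ST$, part (c) follows. ∎
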